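\documentclass{amsart}

\usepackage{amssymb}
\usepackage{mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathrel{\perp\!\!\!\perp}}
\DeclareMathOperator{\dCov}{dCov}
\DeclareMathOperator{\dCovV}{dCovV}
\DeclareMathOperator{\dCor}{dCor}
\DeclareMathOperator{\umd}{umd}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}

\title[Maximum distance covariance and upper mean distance]{The maximum distance covariance of random vectors with given upper mean distances}
\author{Claude}
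\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The distance covariance of two bounded random vectors is known to be at most half the geometric mean of their support diameters. It is shown that each diameter can be replaced, with no change in the constant, by the mean of the upper half of the distribution of the distance between two independent copies. The inequality holds for all Euclidean random vectors with finite first moments, and for nonconstant vectors it is an equality exactly when the joint law sits on two points. It implies the known bounds in terms of diameter, variance, and mean distance, and it determines the maximum distance covariance under constraints on the $L^r$ norms of the interpoint distances for every $1\leq r\leq\infty$. No smaller functional of the interpoint distance that respects the increasing convex order can serve in its place. The associated normalized measure of dependence is subadditive under sums of independent pairs and has a strongly consistent sample version, again assuming only first moments.
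\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}

The value of a dependence measure is hard to interpret until one knows how large it could have been. This paper studies that question for the \emph{distance covariance} of Sz\'ekely, Rizzo, and Bakirov \cite{SRB}. Let $X$ in $\mathbb{R}^N$ and $Y$ in $\mathbb{R}^M$ have finite first moments, let $(X',Y')$ be an independent copy of $(X,Y)$, and put
\[
    \Delta_X(x,x')=|x-x'|-\E|x-X|-\E|x'-X|+\E|X-X'|.
\]
Then $\dCov(X,Y)\geq0$ is given by
\begin{equation}
\label{eq:definition}
    \dCov^2(X,Y)=\E[\Delta_X(X,X')\Delta_Y(Y,Y')],
\end{equation}
and it vanishes precisely when $X$ and $Y$ are independent \cite{SRB,Lyons}. The Cauchy--Schwarz inequality gives
\begin{equation}
\label{ineq:cs}
    \dCov(X,Y)\leq\sqrt{\dCov(X,X)\dCov(Y,Y)}.
\end{equation}
The ratio of the left side to the right, with $0/0=0$, is the distance correlation $\dCor(X,Y)$.

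Three sharp estimates of $\dCov(X,X)$, and hence of $\dCov(X,Y)$, are known in terms of the interpoint distance $D=|X-X'|$. They are
\begin{equation}
\label{ineq:known}
\begin{gathered}
    \dCov(X,X)\leq\E D,\qquad
    \dCov(X,X)\leq\sqrt{\tfrac12\E D^2},\\
    \dCov(X,X)\leq\tfrac12\diam(\supp X).
\end{gathered}
\end{equation}
The first is Proposition~2.3 of Lyons \cite{Lyons}, which also states that equality holds if and only if $X$ is concentrated on at most two points. The second is due to Edelmann, Richards, and Vogel \cite{ERV}; here $\frac12\E D^2$ is the sum of the variances of the coordinates of $X$. The third is due to \c{C}amk{\i}ran \cite{Camkiran}, whose main theorem is that the maximum of $\dCov(X,Y)$ over pairs with support diameters at most $\mathcal{A}$ and $\mathcal{B}$ equals $\frac12\sqrt{\mathcal{A}\mathcal{B}}$.

We show that in this last theorem the largest interpoint distance can be replaced by the average of the larger half of the interpoint distances. Let $Q_X$ be the quantile function of $|X-X'|$ and define the \emph{upper mean distance} of $X$ by
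\begin{equation}
\label{eq:umd}
    \umd(X):=2\int_{1/2}^1Q_X(s)\,ds.
\end{equation}
This number lies between $\E D$ and $2\E D$, so it is finite even when the diameter is not.

\begin{theorem}
\label{thm:main}
Let $X$ in $\mathbb{R}^N$ and $Y$ in $\mathbb{R}^M$ have finite first moments. Then
\[
    \dCov(X,Y)\leq\frac12\sqrt{\umd(X)\umd(Y)}.
\]
If neither $X$ nor $Y$ is a.s.\ constant, equality holds if and only if the support of $(X,Y)$ consists of two points.
\end{theorem}

For bounded $X$ we have $\umd(X)\leq\diam(\supp X)$, strictly unless $D$ equals the diameter with probability at least $1/2$. More generally, let $\Phi$ be convex and nondecreasing on $[0,\infty)$. Bounding $Q_X$ below by $0$ on $(0,1/2)$ and applying Jensen's inequality on $(1/2,1)$ gives
\begin{equation}
\label{ineq:jensen}
    \tfrac12\Phi(0)+\tfrac12\Phi(\umd(X))\leq\int_0^1\Phi(Q_X(s))\,ds=\E\Phi(D).
\end{equation}
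Thus $\umd(X)\leq2^{1/r}\|D\|_r$ for $1\leq r\leq\infty$, and Theorem~\ref{thm:main} strengthens all three inequalities in \eqref{ineq:known} at once. It also solves the following family of extremal problems.

\begin{corollary}
\label{cor:maximum}
Let $\mathcal{A},\mathcal{B}\geq0$.
\begin{enumerate}[label=(\roman*)]
\item For $1\leq r,s\leq\infty$, the maximum of $\dCov(X,Y)$ subject to $\|X-X'\|_r\leq\mathcal{A}$ and $\|Y-Y'\|_s\leq\mathcal{B}$ is
\[
    2^{\frac1{2r}+\frac1{2s}-1}\sqrt{\mathcal{A}\mathcal{B}}.
\]
\item For convex, strictly increasing $\Phi,\Psi\colon[0,\infty)\to[0,\infty)$ vanishing at $0$, the maximum of $\dCov(X,Y)$ subject to $\E\Phi(|X-X'|)\leq\mathcal{A}$ and $\E\Psi(|Y-Y'|)\leq\mathcal{B}$ is
\[
    \frac12\sqrt{\Phi^{-1}(2\mathcal{A})\,\Psi^{-1}(2\mathcal{B})}.
\]
\end{enumerate}
\end{corollary}

The main theorem of \cite{Camkiran} is the case $r=s=\infty$, while $r=s=1$ and $r=s=2$ correspond to \cite{Lyons} and \cite{ERV}. Proposition~\ref{prop:optimality} shows that $\umd$ is the smallest possible replacement for the diameter among functionals of $D$ that respect the increasing convex order, as the $L^r$ norms do.

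The diameter bound is proved in \cite{Camkiran} through the inequality $\dCov^2(X,X)\leq\var(D)$. That route is not available here, since $\var(D)$ may be infinite. We start instead from the argument of Lyons, in which $(\E D)^2-\dCov^2(X,X)$ is seen to be nonnegative by the triangle inequality, and we bound this difference from below. The distance is split into a truncated part and an overshoot, and the two are controlled by one suitably chosen partition of the support into two sets.

Theorem~\ref{thm:main} and its corollary are proved in Section~\ref{sec:proof}. In Section~\ref{sec:normalized} the bound is used to normalize distance covariance, following the construction of \cite{Camkiran} but without assuming boundedness. Section~\ref{sec:sample} treats the sample versions.

Throughout, random vectors take values in Euclidean spaces and have finite first moments, unless another setting is named. We write $|\cdot|$ for the Euclidean norm, $\|Z\|_r$ for the $L^r$ norm of $|Z|$, and $a_+$ for $\max\{a,0\}$.

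\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

In the first three lemmas $X$ has a law $\mu$ whose support $\mathcal{X}$ is finite and has at least two points. Let $X_1,X_2,X_3$ be independent with law $\mu$. For a symmetric function $k$ on $\mathcal{X}^2$ and sets $S,S'\subseteq\mathcal{X}$ write
\[
    k_{ij}:=k(X_i,X_j),\qquad
    k[S,S']:=\sum_{x\in S}\sum_{y\in S'}k(x,y)\mu(\{x\})\mu(\{y\}).
\]
Set $d(x,y):=|x-y|$ and $m:=\E d_{12}$, and define the linear functional
\[
    \Gamma(k):=\E[k_{12}(d_{13}+d_{23}-d_{12})].
\]
By the triangle inequality, $\Gamma(k)\geq0$ whenever $k\geq0$. Expanding \eqref{eq:definition} gives
\begin{equation}
\label{eq:gamma}
    \dCov^2(X,X)=\E[d_{12}^2]+m^2-2\E[d_{12}d_{13}]=m^2-\Gamma(d).
\end{equation}
A \emph{cut} is a nonempty proper subset $S$ of $\mathcal{X}$. For a cut $S$ put
\[
    \omega_S(k):=\frac{k[S,S]}{\mu(S)}+\frac{k[S^c,S^c]}{\mu(S^c)}.
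\]
For $k=d$ this is, up to normalization, the within-group dispersion of Rizzo and Sz\'ekely \cite{DISCO}.

The first lemma rests on the classical representation of Euclidean distance as a nonnegative combination of cuts \cite{DL}. Passing from such a combination to its best single term is a device familiar from the sparsest cut problem \cite{LLR}.

\begin{lemma}
\label{lem:cut}
For every symmetric function $k$ on $\mathcal{X}^2$ there is a cut $S$ such that $\Gamma(k)\geq m\,\omega_S(k)$.
\end{lemma}

\begin{proof}
For a cut $S$ let $d^S(x,y):=|\mathbf{1}_S(x)-\mathbf{1}_S(y)|$. There is a constant $c_N>0$ such that
\[
    |x-y|=c_N\int_{\mathbb{S}^{N-1}}\int_{\mathbb{R}}
    \bigl|\mathbf{1}\{\theta\cdot x>s\}-\mathbf{1}\{\theta\cdot y>s\}\bigr|\,ds\,d\theta,
\]
because the inner integral equals $|\theta\cdot(x-y)|$. Grouping the half-spaces by their intersections with $\mathcal{X}$, we obtain $d=\sum_Sc_Sd^S$, where the sum runs over cuts and $c_S\geq0$.

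The quantity $d^S_{13}+d^S_{23}-d^S_{12}$ equals $2$ if $X_1,X_2$ lie on one side of the cut and $X_3$ on the other, and equals $0$ otherwise. Hence
\begin{align*}
    \E[k_{12}(d^S_{13}+d^S_{23}-d^S_{12})]
    &=2\mu(S^c)k[S,S]+2\mu(S)k[S^c,S^c]\\
    &=2\mu(S)\mu(S^c)\,\omega_S(k)=\E[d^S_{12}]\,\omega_S(k).
\end{align*}
It follows that $\Gamma(k)=\sum_Sc_S\E[d^S_{12}]\,\omega_S(k)$. The weights $c_S\E[d^S_{12}]$ are nonnegative and sum to $m$, so any cut minimizing $\omega_S(k)$ has the required property.
\end{proof}

Now split the distance at level $1$ as $d=u+v$, where
\[
    u:=\min\{d,1\},\qquad v:=(d-1)_+.
\]
Given a cut, name its sides so that $\mu(S)\geq\mu(S^c)$, and write
\begin{equation}
\label{eq:parameters}
    q:=\mu(S),\quad p:=\mu(S^c),\quad
    \rho:=\omega_S(u),\quad\sigma:=\omega_S(v),\quad m_0:=q\rho+4pq.
\end{equation}
Since $0\leq u\leq1$, we have $0\leq\rho\leq q+p=1$ and hence $m_0\leq2$. Since $p\leq q$,
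\begin{equation}
\label{ineq:within}
    k[S,S]+k[S^c,S^c]\leq q\,\omega_S(k)\qquad\text{whenever }k\geq0.
\end{equation}
The next lemma says that the overshoot $v$ makes a definite contribution once the mean distance exceeds $m_0$.

\begin{lemma}
\label{lem:overshoot}
For every cut, $\Gamma(v)+2\sigma\geq\rho(m-m_0)$.
\end{lemma}

\begin{proof}
Let $H_j$ be the event that the cut separates $X_j$ from the other two of $X_1,X_2,X_3$. The events $H_1$ and $H_2$ are disjoint, the integrand defining $\Gamma(v)$ is nonnegative, and it is symmetric in the indices $1$ and $2$. Therefore
\begin{align}
    \Gamma(v)&\geq2\E[v_{12}(d_{13}+d_{23}-d_{12})\mathbf{1}_{H_1}]\notag\\
    &=\E\bigl[\bigl(v_{12}(d_{13}+d_{23}-d_{12})+v_{13}(d_{12}+d_{23}-d_{13})\bigr)\mathbf{1}_{H_1}\bigr]\notag\\
    &\geq2\E[u_{23}\min\{v_{12},v_{13}\}\mathbf{1}_{H_1}].\label{ineq:triple}
\end{align}
The equality comes from exchanging the indices $2$ and $3$. The last step holds because the factors multiplying $v_{12}$ and $v_{13}$ are nonnegative and add up to $2d_{23}\geq2u_{23}$.

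For any three points $x,y,z$, the triangle inequality and $d\leq1+v$ give
\[
    v(x,y)\geq d(x,z)-d(y,z)-1\geq d(x,z)-2-v(y,z).
\]
As $0\leq u_{23}\leq1$, it follows that for every $z\in\mathcal{X}$
\[
    u_{23}\min\{v_{12},v_{13}\}\geq u_{23}\bigl(d(X_1,z)-2\bigr)-v(X_2,z)-v(X_3,z).
\]
Integrate this over the event $G=\{X_1\in S^c,\ X_2\in S,\ X_3\in S\}$, and average over $z$ with respect to $\mu(\,\cdot\mid S)$. The result is
\[
    \E[u_{23}\min\{v_{12},v_{13}\}\mathbf{1}_G]
    \geq\frac{u[S,S]}{q}\bigl(d[S,S^c]-2pq\bigr)-2pq\,\frac{v[S,S]}{q}.
\]
The same argument with $(S,q)$ and $(S^c,p)$ interchanged applies to $H_1\setminus G$. Adding the two estimates and using \eqref{ineq:triple}, we find
\[
    \Gamma(v)\geq\rho\bigl(2d[S,S^c]-4pq\bigr)-4pq\sigma.
\]
By \eqref{ineq:within} with $k=d$ we have $2d[S,S^c]\geq m-q(\rho+\sigma)$. Hence $\Gamma(v)\geq\rho(m-m_0)-m_0\sigma$, and the claim follows from $m_0\leq2$.
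\end{proof}

Together the two lemmas yield the central estimate. Its remainder term is needed only to identify the cases of equality.

\begin{lemma}
\label{lem:threshold}
Let $t>0$ and $T:=t/2+\E(|X-X'|-t)_+$. Then
\begin{equation}
\label{ineq:threshold}
    \dCov^2(X,X)\leq T^2-\frac{(m-T)_+^4}{1024\,t^2}.
\end{equation}
\end{lemma}

\begin{proof}
Replacing $X$ by $X/t$, we may take $t=1$. If $m\leq T$, the claim follows from \eqref{eq:gamma} and $\Gamma(d)\geq0$. Assume $m>T$.

Choose a cut by applying Lemma~\ref{lem:cut} to $k=u+v/2$, and adopt the notation \eqref{eq:parameters}. Then
\begin{equation}
\label{ineq:split}
    \Gamma(d)=\Gamma(u+v/2)+\tfrac12\Gamma(v)\geq m\rho+R,
    \qquad R:=\tfrac12\bigl(m\sigma+\Gamma(v)\bigr)\geq0.
\end{equation}
Since $\Gamma(d)\leq m^2$ by \eqref{eq:gamma}, this shows in particular that $\rho\leq m$. Set
\[
    h:=q-p\geq0,\qquad\ell:=q\rho-\frac{h^2}{2},
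\]
and note that $2q=1+h$ and $4pq=1-h^2$. Using \eqref{ineq:within} within the two sides and $u\leq1$ across the cut, we get
\[
    m-T=\E u_{12}-\tfrac12\leq q\rho+2pq-\tfrac12=\ell.
\]
Thus
\begin{equation}
\label{ineq:chain}
    0<m-T\leq\ell\leq\rho\leq\min\{1,m\}.
\end{equation}
In particular $0\leq m-\ell\leq T$. By \eqref{eq:gamma} and \eqref{ineq:split},
\begin{equation}
\label{ineq:gap}
\begin{aligned}
    T^2-\dCov^2(X,X)&\geq(m-\ell)^2-m^2+m\rho+R\\
    &=\ell^2-mh(\rho-h)+R.
\end{aligned}
\end{equation}
In view of \eqref{ineq:chain}, it suffices to show that the last expression is at least $\ell^4/1024$. If $\rho\leq h$ it is at least $\ell^2\geq\ell^4$, so assume $\rho>h$.

We claim that
\begin{equation}
\label{ineq:R}
    R\geq h(\rho-h)(m-m_0).
\end{equation}
For $m\leq m_0$ the right side is nonpositive. For $m>m_0$ we have
\[
    m>q(h+4p)=(1-p)(1+2p)\geq1,
\]
because $0<p\leq1/2$. Lemma~\ref{lem:overshoot} then gives
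\[
    R\geq\tfrac14\bigl(2\sigma+\Gamma(v)\bigr)\geq\tfrac14\rho(m-m_0),
\]
and \eqref{ineq:R} follows from $h(\rho-h)\leq\rho^2/4\leq\rho/4$.

By \eqref{ineq:R}, the last expression in \eqref{ineq:gap} is at least $\ell^2-m_0h(\rho-h)$. Expanding and using $q-h=p$, we obtain
\begin{align*}
    \ell^2-m_0h(\rho-h)
    &=q^2\rho^2-q\rho h^2+\tfrac14h^4-(q\rho+4pq)(h\rho-h^2)\\
    &=pq(\rho-2h)^2+\tfrac14h^4.
\end{align*}
If $h\geq\rho/4$, the second term is at least $\rho^4/1024$. If $h<\rho/4$, then $pq\geq15/64$ and the first term is at least $15\rho^2/256\geq\rho^4/1024$. Since $\rho\geq\ell$, the proof is complete.
\end{proof}

We now remove the assumption of finite support and optimize over $t$. For every $t\geq0$,
\[
    2\int_{1/2}^1Q_X(s)\,ds\leq t+2\int_0^1(Q_X(s)-t)_+\,ds,
\]
with equality at the median $t=Q_X(1/2)$. Hence
\begin{equation}
\label{eq:variational}
    \umd(X)=\min_{t\geq0}\bigl\{t+2\E(|X-X'|-t)_+\bigr\},
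\end{equation}
an instance of the formula of Rockafellar and Uryasev for conditional value-at-risk \cite{RU}.

Two facts about empirical measures will be used here and in Section~\ref{sec:sample}. Given an i.i.d.\ sequence from the law of $(X,Y)$, let $(X^{(n)},Y^{(n)})$ have the empirical law of its first $n$ terms. First, Theorem~2 of \cite{SRB} (see also \cite[Theorem~4.4]{Janson}) states that under finite first moments
\begin{equation}
\label{eq:consistency}
    \dCov(X^{(n)},Y^{(n)})\to\dCov(X,Y)\quad\text{a.s.}
\end{equation}
Second, the $1$-Wasserstein distance $w_n$ between the laws of $X^{(n)}$ and $X$ tends to $0$ a.s., since the empirical laws converge weakly and their first absolute moments converge. Taking two independent copies of an optimal coupling shows that, for every $1$-Lipschitz function $\varphi$,
\begin{equation}
\label{ineq:wasserstein}
    \bigl|\E\varphi(|X^{(n)}-X^{(n)\prime}|)-\E\varphi(|X-X'|)\bigr|\leq2w_n,
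\end{equation}
where the sample is held fixed in the first expectation.

\begin{lemma}
\label{lem:self}
If $X$ has a finite first moment, then $\dCov(X,X)\leq\frac12\umd(X)$. Equality implies that $X$ is concentrated on at most two points.
\end{lemma}

\begin{proof}
Fix $t>0$. Inequality \eqref{ineq:threshold} holds for each $X^{(n)}$, trivially so if $X^{(n)}$ is constant. By \eqref{eq:consistency} with $Y=X$ and by \eqref{ineq:wasserstein}, all its terms converge. Thus \eqref{ineq:threshold} holds for $X$, with $m=\E|X-X'|$.

Now take $t=Q_X(1/2)$, so that $T=\frac12\umd(X)\leq m$. If $t>0$, then \eqref{ineq:threshold} gives $\dCov(X,X)\leq T$, and equality forces $T=m$. If $t=0$, then $T=m$ and the bound is the first inequality in \eqref{ineq:known}. In both cases equality implies $\dCov(X,X)=m$, so $X$ is concentrated on at most two points by \cite[Proposition~2.3]{Lyons}.
\end{proof}

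\begin{proof}[Proof of Theorem~\ref{thm:main}]
The inequality follows from \eqref{ineq:cs} and Lemma~\ref{lem:self}. If $X$ and $Y$ are nonconstant, their upper mean distances are positive, and equality requires equality in Lemma~\ref{lem:self} for both. So we need only consider
\[
    X=x_0+\xi(x_1-x_0),\qquad Y=y_0+\zeta(y_1-y_0),
\]
where $\xi,\zeta$ are nonconstant $\{0,1\}$-valued variables and $a=|x_1-x_0|$, $b=|y_1-y_0|$ are positive. From $|\xi-\xi'|=\xi+\xi'-2\xi\xi'$ we get $\Delta_X(X,X')=-2a(\xi-\E\xi)(\xi'-\E\xi)$, and likewise for $Y$. Hence
\[
    \dCov^2(X,Y)=4ab\cov(\xi,\zeta)^2.
\]
The distance $|X-X'|$ equals $a$ with probability $2\var(\xi)\leq1/2$ and is otherwise zero. Therefore $\umd(X)=4a\var(\xi)$ and
\[
    \tfrac14\umd(X)\umd(Y)=4ab\var(\xi)\var(\zeta).
\]
The two expressions agree if and only if $\zeta=\xi$ a.s.\ or $\zeta=1-\xi$ a.s., that is, if and only if the support of $(X,Y)$ has two points.
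\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:maximum}]
Put $a=2^{1/r}\mathcal{A}$ and $b=2^{1/s}\mathcal{B}$ in case (i), and $a=\Phi^{-1}(2\mathcal{A})$ and $b=\Psi^{-1}(2\mathcal{B})$ in case (ii). The constraints imply $\umd(X)\leq a$ and $\umd(Y)\leq b$, by \eqref{ineq:jensen} or, for an infinite exponent, directly from \eqref{eq:umd}. Theorem~\ref{thm:main} then gives $\dCov(X,Y)\leq\frac12\sqrt{ab}$. Conversely, let $\xi$ be uniform on $\{0,1\}$, and let $X=\xi x$ and $Y=\xi y$ with $|x|=a$ and $|y|=b$. This pair meets the constraints, and $\dCov(X,Y)=\frac12\sqrt{ab}$ by the computation above.
\end{proof}

Recall that $D_1$ precedes $D_2$ in the \emph{increasing convex order} if $\E\Phi(D_1)\leq\E\Phi(D_2)$ for all convex nondecreasing $\Phi$. Among bounds that respect this order, Theorem~\ref{thm:main} cannot be improved at any distribution.

\begin{proposition}
\label{prop:optimality}
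Let $F$ be a $[0,\infty]$-valued functional of the law of an integrable nonnegative random variable, nondecreasing in the increasing convex order. If $\dCov(X,X)\leq\frac12F(|X-X'|)$ for all $X$, then $F(|X-X'|)\geq\umd(X)$ for all $X$.
\end{proposition}

\begin{proof}
Given $X$, let $Z=\umd(X)\xi$ with $\xi$ uniform on $\{0,1\}$. By \eqref{ineq:jensen}, $|Z-Z'|$ precedes $|X-X'|$ in the increasing convex order. Hence
\[
    \umd(X)=2\dCov(Z,Z)\leq F(|Z-Z'|)\leq F(|X-X'|).\qedhere
\]
\end{proof}

\begin{example}
\label{ex:three-point}
For $0<\varepsilon\leq2/3$, let $X$ equal $1$ with probability $\varepsilon$ and each of $0$ and $2$ with probability $(1-\varepsilon)/2$. Then $1$ is a median of $|X-X'|$, and direct calculation gives
\[
    \dCov^2(X,X)=(1-\varepsilon)^2(1+\varepsilon^2),\qquad
    \umd(X)=1+(1-\varepsilon)^2.
\]
The squares of the three bounds in \eqref{ineq:known} are $(1-\varepsilon^2)^2$, $1-\varepsilon$, and $1$. Each exceeds $\dCov^2(X,X)$ by an amount of order $\varepsilon$ as $\varepsilon\to0$, whereas
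\[
    \tfrac14\umd(X)^2-\dCov^2(X,X)=\varepsilon^3-\tfrac34\varepsilon^4.
\]
\end{example}

\section{Normalized measure of dependence}
\label{sec:normalized}

For bounded vectors, \c{C}amk{\i}ran \cite{Camkiran} introduced the quotient $J(X,Y)$ of distance covariance by the diameter bound, taken to be $0$ when that bound vanishes. It is shown there that adding independent noise cannot increase $J$, although it can increase $\dCor$. Theorem~\ref{thm:main} allows the same construction with a smaller denominator and without boundedness. Define
\[
    K(X,Y):=\frac{2\dCov(X,Y)}{\sqrt{\umd(X)\umd(Y)}}
\]
if $X$ and $Y$ are both nonconstant, and $K(X,Y):=0$ otherwise. Below, $Z$ and $W$ take values in the same spaces as $X$ and $Y$ respectively.

\begin{proposition}
\label{prop:K}
For random vectors with finite first moments the following hold.
\begin{enumerate}[label=(\roman*)]
\item $0\leq K(X,Y)=K(Y,X)\leq\dCor(X,Y)\leq1$.
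\item $K(X,Y)=0$ if and only if $X\ind Y$.
\item $K(X,Y)=1$ if and only if $X$ and $Y$ are nonconstant and the support of $(X,Y)$ has two points.
\item $K(X,Y)\geq J(X,Y)$ if $X$ and $Y$ are bounded.
\item $K$ is unchanged when a similarity is applied to either argument.
\item If $(X,Y)\ind(Z,W)$, then $K(X+Z,Y+W)\leq K(X,Y)+K(Z,W)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Part (i) follows from Lemma~\ref{lem:self} and \eqref{ineq:cs}, part (ii) from the corresponding property of $\dCov$, part (iii) from Theorem~\ref{thm:main}, and part (iv) from $\umd(X)\leq\diam(\supp X)$. For (v), applying a similarity of ratio $c$ to $X$ multiplies both $\dCov^2(X,Y)$ and $\umd(X)$ by $c$.

For (vi), the function $x\mapsto(|x|-t)_+$ is convex, and $Z-Z'$ has mean zero and is independent of $X-X'$. By Jensen's inequality,
\[
    \E(|X-X'+Z-Z'|-t)_+\geq\E(|X-X'|-t)_+\qquad\text{for all }t\geq0.
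\]
Formula \eqref{eq:variational} and symmetry now give $\umd(X+Z)\geq\max\{\umd(X),\umd(Z)\}$, and similarly for $Y+W$. Put $U=\frac12\sqrt{\umd(X+Z)\umd(Y+W)}$, which we may assume to be positive. Distance covariance is subadditive over independent pairs \cite[Theorem~3(iii)]{SR}, so
\[
    \dCov(X+Z,Y+W)\leq\dCov(X,Y)+\dCov(Z,W)\leq U\bigl(K(X,Y)+K(Z,W)\bigr).
\]
Dividing by $U$ proves the claim.
\end{proof}

\begin{corollary}
If $(X,Y)$, $Z$, and $W$ are mutually independent and have finite first moments, then $K(X+Z,Y+W)\leq K(X,Y)$.
\end{corollary}

\begin{proof}
Combine parts (ii) and (vi) of Proposition~\ref{prop:K}.
\end{proof}

\section{Sample bound and normalization}
\label{sec:sample}

Let $(X^{(n)},Y^{(n)})$ have the empirical law of a sample $(x_1,y_1),\dots,(x_n,y_n)$. The usual sample distance covariance, whose square is a V-statistic, is $\dCovV_n(X,Y)=\dCov(X^{(n)},Y^{(n)})$ \cite[Theorem~1]{SRB}.

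Let $\mathcal{U}_n$ be the average of the larger half of the $n^2$ numbers $|x_i-x_j|$, $1\leq i,j\leq n$. The zeros with $i=j$ are included in the list, and for odd $n$ its middle entry receives half weight. Define $\mathcal{V}_n$ from the $y_i$ in the same way. Then $\mathcal{U}_n=\umd(X^{(n)})$ and $\mathcal{V}_n=\umd(Y^{(n)})$, so Theorem~\ref{thm:main} applied to the empirical law sharpens the sample bound of \cite{Camkiran} as follows.

\begin{corollary}
For every sample, $\dCovV_n(X,Y)\leq\frac12\sqrt{\mathcal{U}_n\mathcal{V}_n}$. When $\mathcal{U}_n\mathcal{V}_n>0$, equality holds if and only if the sample contains exactly two distinct pairs $(x_i,y_i)$.
\end{corollary}

The natural estimator of $K(X,Y)$ is thus $K_n(X,Y):=K(X^{(n)},Y^{(n)})$, which takes values in $[0,1]$.

\begin{proposition}
Under i.i.d.\ sampling from a law with finite first moments, $K_n(X,Y)\to K(X,Y)$ a.s.
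\end{proposition}

\begin{proof}
If $X$ or $Y$ is constant, both sides vanish a.s. Otherwise apply \eqref{ineq:wasserstein} with $\varphi(s)=(s-t)_+$. The estimate is uniform in $t$, so \eqref{eq:variational} gives $|\mathcal{U}_n-\umd(X)|\leq4w_n\to0$ a.s. In the same way $\mathcal{V}_n\to\umd(Y)$ a.s. Both limits are positive, and the numerator of $K_n$ converges by \eqref{eq:consistency}.
\end{proof}

\section{Concluding remarks}

The bounds on distance covariance by mean distance, variance, and diameter all follow from one inequality, in which the spread of each vector is measured by the mean of the upper half of its interpoint distances.

Apart from the triangle inequality, the only geometric input to Lemma~\ref{lem:threshold} is the decomposition into cuts, which exists for exactly those finite metric spaces that embed isometrically in $\ell^1$ \cite{DL}. Proposition~2.3 of \cite{Lyons} and the convergence \eqref{eq:consistency} hold in separable metric spaces under finite first moments \cite[Theorem~4.4]{Janson}. Theorem~\ref{thm:main} therefore remains valid in every separable metric space whose finite subsets embed isometrically in $\ell^1$. Examples are separable Hilbert spaces and $\mathbb{R}^N$ with the metric $|x-y|^\alpha$, $0<\alpha\leq1$. We do not know whether it holds in all separable metric spaces.

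The range $\alpha\leq1$ cannot be enlarged. Take $X$ as in Example~\ref{ex:three-point}, and use $|x-y|^\alpha$ as the distance in both $\dCov$ and $\umd$. The variable $f(X)=(X-1)/\sqrt{1-\varepsilon}$ has mean $0$ and variance $1$, so \eqref{eq:definition} and the Cauchy--Schwarz inequality give
\[
    \dCov(X,X)\geq\bigl|\E[|X-X'|^\alpha f(X)f(X')]\bigr|=2^{\alpha-1}(1-\varepsilon).
\]
On the other hand, $\frac12\umd(X)=\frac12+\frac12(2^\alpha-1)(1-\varepsilon)^2$. The first quantity exceeds the second by at least $(2^{\alpha-1}-1)\varepsilon+O(\varepsilon^2)$, which is positive for every $\alpha>1$ once $\varepsilon$ is small.

\end{document}
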